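\documentclass[10pt,twoside]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\begin{document}
\baselineskip 15pt
\title{\bf \Large A short proof of the limit theorem for maxima of stationary
sequences under random replacing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:}\ \ Let a stationary sequence satisfy conditions $D(u_n,v_n)$ and
$D'(u_n)$ and have its marginal distribution in a max-domain of attraction.
Replace some of its terms by those of an independent copy, at positions chosen
independently of both sequences. Li and Tan (2023) found the joint limit law of
the maxima before and after replacing, when the proportion of retained terms
converges in probability. We give a short, self-contained proof of their theorem,
based on one comparison with independent variables that is uniform in the
replaced positions. The proof needs the proportion to converge only in
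distribution.

{\bf Key Words:}\ \ extreme value theory; random replacing; stationary sequences;
comparison with independent variables

{\bf AMS Classification:}\ \ Primary 60G70; secondary 60G10
\end{quote}

\section{Introduction}

Observations lost from a time series can be left out, or substitutes can be put
in their place. Either choice may change the sample maximum, and one wants to know
how the new maximum is related to that of the complete sample.

Let $X=\{X_n,n\geq1\}$ be a strictly stationary sequence whose marginal
distribution function $F$ is in the max-domain of attraction of $G$, with
normalizing levels $u_n(x)=a_n^{-1}x+b_n$. Let
$\boldsymbol{\varepsilon}=\{\varepsilon_n,n\geq1\}$ be Bernoulli variables,
independent of $X$, where $\varepsilon_n=1$ means that $X_n$ is observed. Write
$S_n=\varepsilon_1+\cdots+\varepsilon_n$ and $M_n(X)=\max_{i\leq n}X_i$, and let
$\widetilde M_n$ be the maximum of the observed terms among $X_1,\ldots,X_n$.

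When $S_n/n$ tends in probability to a constant $\lambda$, and the conditions
$D(u_n,v_n)$ and $D'(u_n)$ of Section 2 hold, Mladenovi\'{c} and Piterbarg (2006)
showed that for $x<y$
\begin{equation}\label{missing}
\lim_{n\to\infty}P[\widetilde M_n\leq u_n(x),\,M_n(X)\leq u_n(y)]
=E[G^{\lambda}(x)G^{1-\lambda}(y)].
\end{equation}
Krajka (2011) proved (\ref{missing}) for random $\lambda$. See also Hashorva and
Weng (2013) for minima, and Fang et al. (2023) for order statistics of Gaussian
sequences.

In the random replacing model the gaps are filled from an independent copy
$\widehat X$ of $X$:
\begin{equation}\label{model}
X_n(\boldsymbol{\varepsilon})=\varepsilon_nX_n+(1-\varepsilon_n)\widehat X_n .
\end{equation}
Hall and H\"{u}sler (2006) studied the extremal index in this model, and Robert
(2010) treated strongly mixing sequences with indicators that may depend on $X$.
Under $D(u_n,v_n)$ and $D'(u_n)$, the counterpart of (\ref{missing}) is due to Li
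and Tan (2023). Their proof, which takes three lemmas and five further steps,
follows Krajka's scheme. It cuts the sample into blocks, partitions the range of
$\lambda$ dyadically, and shows that the proportion of observed terms in each
block is close to $\lambda$.

The purpose of this paper is to prove the theorem of Li and Tan more simply. For
an i.i.d.\ sequence and levels $u,v$, the conditional probability of
$\{M_n(X(\boldsymbol{\varepsilon}))\leq u,\,M_n(X)\leq v\}$ given
$\boldsymbol{\varepsilon}$ is exactly
$$F^n(\min\{u,v\})\,F^{n-S_n}(\max\{u,v\}).$$
Under $D(u_n,v_n)$ and $D'(u_n)$ this formula remains true at the normalizing
levels, up to an error that vanishes uniformly in $\boldsymbol{\varepsilon}$. It
involves the indicators only through $S_n$. Hence there is no need to discretize
$\lambda$, to count the observed terms in any block, or to estimate the two
sequences together.

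The one lemma we need is of a classical kind. The use of blocks and Bonferroni's
inequalities goes back to Leadbetter (1974), and the approximation of
$P[X_i\leq c_i,\,i\leq n]$ by the product of the marginal probabilities, for levels
varying with $i$, to H\"{u}sler (1983, 1986). We prove the version we use in full.
Fixing the indicators is also a standard step; for Gaussian sequences, Fang et al.
(2023, Lemma 3.1) combine it with the normal comparison lemma before turning to
Krajka's scheme. Our contribution is the observation that a uniform product
approximation makes that scheme unnecessary.

Section 2 states the theorem, and Section 3 contains the proofs.

\section{Main results}

We recall the two dependence conditions for a strictly stationary sequence $X$
and real sequences $u_n,v_n$. The first is from Mladenovi\'{c} and Piterbarg
(2006), and the second from Leadbetter et al. (1983).

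\textbf{Definition 2.1}. For disjoint sets $A_1,A_2\subset\{1,\ldots,n\}$, let
$C(A_1,A_2)$ be the event that $X_i\leq u_n$ for all $i\in A_1$ and $X_i\leq v_n$
for all $i\in A_2$. Condition $D(u_n,v_n)$ holds if
$$\big|P[C(A_1,A_2)\cap C(B_1,B_2)]-P[C(A_1,A_2)]\,P[C(B_1,B_2)]\big|
\leq\alpha_{n,l}$$
whenever $b-a\geq l$ for all $a\in A_1\cup A_2$ and $b\in B_1\cup B_2$, where
$\alpha_{n,l_n}\to0$ for some positive integers $l_n=o(n)$.

\textbf{Definition 2.2}. Condition $D'(u_n)$ holds if
$$\lim_{k\to\infty}\limsup_{n\to\infty}\,
n\sum_{j=2}^{\lfloor n/k\rfloor}P[X_1>u_n,\,X_j>u_n]=0 .$$

\textbf{Theorem 2.1}. {\sl Let $X$ be strictly stationary with marginal
distribution function $F$, let $\widehat X$ be an independent copy of $X$, and
define $X(\boldsymbol{\varepsilon})$ by (\ref{model}). Assume that:

(a) $F\in D(G)$, that is, $F^n(u_n(x))\to G(x)$ at the continuity points of a
nondegenerate distribution function $G$, where $u_n(x)=a_n^{-1}x+b_n$, $a_n>0$ and
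$b_n\in\mathbb{R}$;

(b) $X$ satisfies $D(u_n(x),u_n(y))$ and $D'(u_n(x))$ for all $x,y$ with $G(x)>0$
and $G(y)>0$;

(c) the Bernoulli sequence $\boldsymbol{\varepsilon}$ is independent of
$(X,\widehat X)$, and $S_n/n$ converges in distribution to a random variable
$\lambda\in[0,1]$.

Then for all $x,y\in\mathbb{R}$
\begin{equation}\label{main}
\lim_{n\to\infty}P[M_n(X(\boldsymbol{\varepsilon}))\leq u_n(x),\,M_n(X)\leq u_n(y)]
=G(\min\{x,y\})\,EG^{1-\lambda}(\max\{x,y\}).
\end{equation}}

Here $0^0=1$. By the extremal types theorem (Leadbetter et al. (1983), Chapter 1),
the limit $G$ in (a) is of Gumbel, Fr\'{e}chet or Weibull type. In particular it is
continuous, so the convergence in (a) holds at every $x$.

\textbf{Corollary 2.1}. {\sl Under the assumptions of Theorem 2.1, both
$P[M_n(X(\boldsymbol{\varepsilon}))\leq u_n(x)]$ and $P[M_n(X)\leq u_n(x)]$ tend to
$G(x)$ for every $x\in\mathbb{R}$.}

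\textbf{Remark 2.1}. These statements contain Theorem 2.1 and Corollary 2.1 of Li
and Tan (2023), who assume that $S_n/n\to\lambda$ in probability. Two points
implicit in their hypotheses are explicit here.\\
(i). Condition $D'$ is assumed as the level varies. For a given pair with
$G(\min\{x,y\})>0$, their proof and ours use it at the lower level
$u_n(\min\{x,y\})$.\\
(ii). The indicators are independent of the pair $(X,\widehat X)$, as their proof
also requires when it fixes $\boldsymbol{\varepsilon}$. Independence of $X$ alone
would not do. For i.i.d.\ uniform variables on $[0,1]$ and
$\varepsilon_i=I_{[\widehat X_i>1/2]}$, no substitute exceeds $1/2$, so the limit
at $x=y$ is $G(x)$ rather than $G^{3/2}(x)$.

\section{Proofs}

The proof rests on the following lemma, in which neither
$\boldsymbol{\varepsilon}$ nor $\widehat X$ appears. We allow the level $\infty$,
with $F(\infty)=1$, so that an index may be left unconstrained.

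\textbf{Lemma 3.1}. {\sl Put $w_n=\min\{u_n,v_n\}$ and $p_n=1-F(w_n)$. If the
strictly stationary sequence $X$ satisfies $D(u_n,v_n)$ and $D'(w_n)$, and $np_n$
is bounded, then
$$\delta_n:=\max_{c_1,\ldots,c_n\in\{u_n,v_n,\infty\}}
\Big|P[X_1\leq c_1,\ldots,X_n\leq c_n]-\prod_{i=1}^nF(c_i)\Big|\longrightarrow0 .$$}

\textbf{Proof}: Fix $n$ and $c_1,\ldots,c_n$. For $I\subset\{1,\ldots,n\}$ put
$$Q(I)=P[X_i\leq c_i,\ i\in I],\qquad \Pi(I)=\prod_{i\in I}F(c_i),\qquad
\Delta(I)=|Q(I)-\Pi(I)|.$$
We show that $\Delta$ is nearly subadditive, and that it is small on short
intervals.

Let $I,J$ be adjacent intervals with $I$ on the left. Delete the first $l_n$ points
of $J$, or all of $J$ if it is shorter. This increases each of $Q(I\cup J)$ and
$Q(I)Q(J)$ by an amount in $[0,l_np_n]$, and by $D(u_n,v_n)$ the two resulting
numbers differ by at most $\alpha_{n,l_n}$. Thus
$|Q(I\cup J)-Q(I)Q(J)|\leq\alpha_{n,l_n}+l_np_n$. Since
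$\Pi(I\cup J)=\Pi(I)\Pi(J)$ and all factors lie in $[0,1]$,
\begin{equation}\label{subadd}
\Delta(I\cup J)\leq\Delta(I)+\Delta(J)+\alpha_{n,l_n}+l_np_n .
\end{equation}

Now let $J$ be an interval with $|J|\leq t$ points. By Bonferroni's inequalities,
both $Q(J)$ and $\Pi(J)$ are at least $1-\sum_{i\in J}P[X_i>c_i]$. They exceed this
number by at most $\sum P[X_i>w_n,X_j>w_n]$ and $\sum p_n^2$ respectively, the sums
being over pairs $i<j$ in $J$. By stationarity,
\begin{equation}\label{short}
\Delta(J)\leq|J|\Big(\sum_{j=2}^{t}P[X_1>w_n,\,X_j>w_n]+tp_n^2\Big).
\end{equation}

For $k\leq n$ take $t=\lfloor n/k\rfloor\geq n/(2k)$, and cut $\{1,\ldots,n\}$ into
at most $2k$ intervals of at most $t$ points each. Join them from left to right by
(\ref{subadd}) and apply (\ref{short}) to each. The resulting bound does not depend
on the $c_i$, so
$$\delta_n\leq2k(\alpha_{n,l_n}+l_np_n)
+n\sum_{j=2}^{\lfloor n/k\rfloor}P[X_1>w_n,\,X_j>w_n]+\frac{(np_n)^2}{k}.$$
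For fixed $k$ the first term tends to $0$ as $n\to\infty$. The upper limits of the
other two tend to $0$ as $k\to\infty$, by $D'(w_n)$ and the boundedness of $np_n$.
\hfill$\Box$

\textbf{The proof of Theorem 2.1}. Denote the probability in (\ref{main}) by
$H_n(x,y)$, and suppose first that $G(\min\{x,y\})>0$. Put $u_n=u_n(x)$,
$v_n=u_n(y)$, $w_n=\min\{u_n,v_n\}$ and $z_n=\max\{u_n,v_n\}$. Lemma 3.1 applies to
$X$ and to $\widehat X$, because
$$n(1-F(w_n))\leq-\ln F^n(w_n)\longrightarrow-\ln G(\min\{x,y\})<\infty .$$

Given $\varepsilon_1,\ldots,\varepsilon_n$, the event in (\ref{main}) is the
intersection of the two independent events
$$\{X_i\leq w_n\text{ if }\varepsilon_i=1,\ X_i\leq v_n\text{ if }\varepsilon_i=0\}
\quad\text{and}\quad\{\widehat X_i\leq u_n\text{ if }\varepsilon_i=0\},$$
where $i$ runs over $1,\ldots,n$. By (c), the conditioning does not change the law
of $(X,\widehat X)$. Applying Lemma 3.1 to each event, we see that the conditional
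probability is within $2\delta_n$ of
$$F^{S_n}(w_n)F^{n-S_n}(v_n)\cdot F^{n-S_n}(u_n)=F^n(w_n)F^{n-S_n}(z_n).$$
Taking expectations and writing $g_n=F^n(z_n)$, we obtain
\begin{equation}\label{compare}
\big|H_n(x,y)-F^n(w_n)\,Eg_n^{1-S_n/n}\big|\leq2\delta_n\longrightarrow0 .
\end{equation}
By (a), $F^n(w_n)\to G(\min\{x,y\})$ and $g_n\to g:=G(\max\{x,y\})>0$. Hence
$g_n^{1-\theta}$ converges, uniformly in $\theta\in[0,1]$, to the continuous
function $g^{1-\theta}$. By (c), $Eg_n^{1-S_n/n}\to Eg^{1-\lambda}$, and
(\ref{main}) follows from (\ref{compare}).

If $G(\min\{x,y\})=0$, take any $z$ with $G(z)>0$. Then $z>\min\{x,y\}$, and
monotonicity and the case just proved give
$$\limsup_{n\to\infty}H_n(x,y)\leq\lim_{n\to\infty}H_n(\max\{x,z\},\max\{y,z\})
\leq G(z).$$
As $G$ is continuous, $G(z)$ can be made arbitrarily small. So $H_n(x,y)\to0$, which
is (\ref{main}) in this case.\hfill$\Box$

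\textbf{The proof of Corollary 2.1}. Each $X_i$ and each
$X_i(\boldsymbol{\varepsilon})$ has distribution function $F$. The two probabilities
therefore differ from $H_n(x,z)$ and $H_n(z,x)$, respectively, by at most
$n(1-F(u_n(z)))$, whose upper limit is at most $-\ln G(z)$. Apply (\ref{main}) and
let $z\to\infty$.\hfill$\Box$

\end{document}
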